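# Which designs should be kept? Optimal convergence rates of relaxed ordinal comparison under parallel simulation

Claude

*Autonomous unpublished manuscript*

**Résumé**

L'optimisation ordinale retient les $k$ solutions qui semblent les meilleures. Pour des erreurs gaussiennes de covariance connue, nous déterminons la meilleure vitesse exponentielle qu'une règle de sélection puisse garantir uniformément. Elle est atteinte par une règle qui n'utilise que le classement observé et la covariance.

**Abstract**

Ordinal optimization simulates all designs with common random numbers and keeps the $k$ that look best. We ask which $k$ designs ought to be kept. A selection rule is judged by the largest $c$ such that the probability of missing the goal by $\varepsilon$ decays at exponential rate at least $c\varepsilon^2/2$, for all performance values and all $\varepsilon$ at once.

For Gaussian errors with any known covariance, we determine the best $c$ over all rules. It is attained by a rule that uses nothing from the simulation but the observed ranking, and the gain over the observed top-$k$ can be arbitrarily large. For the goal of keeping $r$ of the $m$ best among sufficiently many designs, the worst case over associated Gaussian errors of variance at most 1 is exactly the $\lfloor k/r\rfloor$-th term of the Cayley–Moser sequence $1/2,\ 5/8,\ 89/128,\dots$ It follows that, unless $r=k=m$, association can slow convergence whatever rule is used. This answers a question of Xie in the negative. For jointly regenerative systems with light-tailed cycles and unknown nonsingular covariance, the Gaussian constant remains optimal in the limit of small $\varepsilon$.

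## 1. Introduction

When many designs of a discrete event system must be compared by simulation, estimating each of them accurately is too expensive. Ordinal optimization [12] lowers the cost by means of three principles, among others.

1. (Ranking) Decisions rest on the order of the estimates and not on their values.
2. (Parallel simulation) All designs are driven by the same random numbers.
3. (Goal relaxation) One keeps $k$ designs and asks only that $r$ of them be among the $m$ best.

Dai [5] and Xie [20] proved that the probability of missing such a goal decays exponentially in the simulation time. Evidence that correlation between designs is beneficial was given in [6, 7, 10]. Xie showed that association improves the rate when $r=k=m=1$, and left the other goals as an open problem [20, Remark 4.2].

In these works the designs kept are the observed top-$k$. Under parallel simulation this choice is open to doubt. Similar designs have almost the same error, so a single unlucky fluctuation can fill the whole list with them. This paper therefore asks: **which $k$ designs should be kept, and what rate can then be guaranteed?**

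The observed top-$k$ is classically optimal in permutation-invariant models [9]. Particular selection rules are compared in [13, 15], and the benefit of goal relaxation is studied in [16]. The large deviations approach of [11], and the sampling policies of [21, 22] for subsets, optimize the budget allocation among independent designs. Correlation is exploited to find the single best design in [19], where a design may be tested against convex combinations of the others, and in [23], where one design is retained from each cluster of correlated designs. To our knowledge, the best rate over all rules that keep $k$ correlated designs has not been determined.

We obtain four results. The first three concern Gaussian errors with known covariance.

1. For every covariance and all $r\le k$, the best uniform rate constant is $1/h_{r,k}^2$, where $h_{r,k}$ is a convex separation radius of the errors. A rule that reads only the ranking attains it (Theorem 4.1). The first principle thus costs nothing under our criterion, whereas the top-$k$ rule can lose a factor close to $k$.
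2. For every goal $(r,k,m)$ and sufficiently many designs, we find the exact worst case of the optimal constant over associated errors, and over arbitrary errors, with bounded variances (Theorem 4.2). In the same worst case, the constant of the top-$k$ rule does not improve with $k$.
3. Association is always beneficial to the rate if and only if $r=k=m$. For the other goals, no change of rule restores this property (Corollary 4.2).
4. For i.i.d. and jointly regenerative simulation with exponential moments and a nonsingular covariance, which may be estimated from the run, $1/h_{r,k}^2$ is the optimal constant for small $\varepsilon$ (Theorems 5.1 and 5.2).

Several ingredients are borrowed. Convex separation, which is our case $r=1$, was introduced by Artstein, Milman, Szarek and Tomczak-Jaegermann [1] in the study of entropy duality. The recursion $\mu\mapsto(1+\mu^2)/2$ is that of Moser's stopping problem [18], and it also appears in the analysis of enclosing balls by Bădoiu and Clarkson [2]. Normalized worst-case exponents are used for best arm identification in [14].

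Section 2 defines the criterion. Section 3 describes the rule and proves the deterministic facts that we need. Section 4 treats Gaussian errors, and Section 5 treats empirical means and regenerative simulation.

## 2. Selection rules and confidence probability

The designs are $1,\dots,N$. Their unknown performance measures form a vector $J\in\mathbb R^N$, with ordered values $J_{(1)}\ge\dots\ge J_{(N)}$. Larger values are better. At time $t$ the simulation gives an estimate $L_t$ of $J$. The *observed ranking* orders the designs by decreasing $L_t$, with ties broken by index.

Throughout, $1\le r\le k<N$, $r\le m<N$ and
$$q=\lfloor k/r\rfloor .$$

A *selection rule* $\mathbf T=(T_t)$ returns a set $T_t$ of $k$ designs at each time $t$. It may use the whole simulation output so far, and it may be randomized. When $J_{(m)}>J_{(m+1)}$, the $m$ best designs are called good and the others bad. Following [20], we put $I_t(r,k,m)=1$ if $T_t$ contains at least $r$ good designs, and $I_t(r,k,m)=0$ otherwise.

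To measure by how much a list fails, define its *shortfall*
$$R_r(T,J)=\max_{i\notin T}J_i-\big(r\text{-th largest of }J_p,\ p\in T\big).$$
For distinct performance values, $R_r>0$ exactly when $T$ misses one of the $r$ best designs. The positive part of $R_1$ is the usual regret of the best design kept.

**Property 2.1.** If $T$ contains fewer than $r$ good designs, then for $r\le s\le k$,
$$R_s(T,J)\ge J_{(r)}-J_{(m+s-r+1)} .$$

*Proof.* Some good design with value at least $J_{(r)}$ lies outside $T$. Among the $s$ best members of $T$, at least $s-r+1$ are bad. The worst of them has value at most $J_{(m+s-r+1)}$. ∎

For events $E_t$, write $\operatorname{rate}_J[E_t]=\liminf_{t\to\infty}-t^{-1}\log P_J[E_t]$. The *rate constants* of a rule are
$$c(\mathbf T)=\inf_{J,\ \varepsilon>0}\frac{2\operatorname{rate}_J[R_r(T_t,J)\ge\varepsilon]}{\varepsilon^2},
\qquad
c_m(\mathbf T)=\inf_{J:\,J_{(m)}>J_{(m+1)}}\frac{2\operatorname{rate}_J[I_t(r,k,m)=0]}{(J_{(r)}-J_{(m+1)})^2}.$$
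The infima reflect the fact that the user knows neither $J$ nor the size of its gaps. Property 2.1 with $s=r$ gives
$$c_m(\mathbf T)\ge c(\mathbf T)\qquad\text{for every } m\ge r. \tag{1}$$

## 3. Basic properties of convex separation

Let $\Sigma$ be the covariance matrix of the errors per unit time. Choose *error vectors* $x_1,\dots,x_N\in\mathbb R^N$ with $\langle x_i,x_p\rangle=\Sigma_{ip}$, and let $D=\max_{i,p}|x_i-x_p|$. All the distances below depend only on $\Sigma$. We write $e_1,e_2,\dots$ for the standard basis.

### 3.1. Separation radii

For a set $A$ of designs and $i\notin A$, let
$$d_r(i,A)=\max_{F\subset A,\ |F|\le r-1}\operatorname{dist}\big(x_i,\ \operatorname{conv}\{x_p:p\in A\setminus F\}\big).$$
The distance to the empty set is $+\infty$, so $d_r(i,A)=\infty$ exactly when $|A|<r$.

A sequence $(i_0,\dots,i_k)$ of distinct designs is *$(r,h)$-separated* if $d_r(i_s,\{i_0,\dots,i_{s-1}\})\ge h$ for every $s$. For such a sequence, $F_s$ denotes a set attaining the maximum at step $s$. Define
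$$h_{r,k}=\max\{h:\text{ some sequence of }k+1\text{ designs is }(r,h)\text{-separated}\},$$
$$g_{r,k}=\max_{|A|=k,\ i\notin A}d_r(i,A).$$

**Property 3.1.**

a) $h_{r,k}\le g_{r,k}\le D$.

b) $h_{r,k}\le h_{1,q}$.

c) If $a\Sigma-\Sigma'$ is positive semidefinite, then $h_{r,k}(\Sigma')\le\sqrt a\,h_{r,k}(\Sigma)$.

*Proof.* a) Look at the last term of a separated sequence, and note that $k\ge r$.

b) Take an $(r,h_{r,k})$-separated sequence. Colour its terms in order with $r$ colours, giving $i_s$ a colour not used on $F_s$. Since $k+1>rq$, some colour is used at least $q+1$ times. The earlier terms with the colour of $i_s$ lie outside $F_s$. Each colour class is therefore $(1,h_{r,k})$-separated.

c) Each finite distance in the definition is the minimum of $(w^{\mathsf T}\Sigma w)^{1/2}$ over a set of vectors $w$ that does not depend on $\Sigma$. ∎

### 3.2. The scanning rule

A *scan with threshold $\rho$* examines the designs in the observed ranking, best first. It keeps design $i$ if $d_r(i,A)>\rho$, where $A$ is the set of designs already kept.

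The *scanning rule* starts with $\rho=0$ and proceeds as follows.

1. Perform a scan with threshold $\rho$.
2. If $k+1$ designs get kept, stop the scan. Replace $\rho$ by the smallest of the $k+1$ values $d_r(i,A)$ at which they were kept, and return to step 1.
3. Otherwise, complete the kept set to size $k$ with the best-ranked remaining designs, and return it.

In step 2 the kept designs form a separated sequence for the new threshold. So $\rho$ increases strictly, within a finite set, and never exceeds $h_{r,k}$. In particular the rule terminates. Its only inputs are $r$, $k$, $\Sigma$ and the observed ranking.

**Lemma 3.1.** Let $L,J\in\mathbb R^N$, and let $T$ be the output of the scanning rule on the ranking of $L$. If $R_r(T,J)>0$, there are a design $i$ and a probability vector $\alpha$ such that $w=e_i-\alpha$ satisfies
$$w^{\mathsf T}\Sigma w\le h_{r,k}^2\qquad\text{and}\qquad R_r(T,J)\le\langle w,J-L\rangle .$$
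The same holds for the observed top-$k$, with $g_{r,k}$ in place of $h_{r,k}$.

*Proof.* Write $R=R_r(T,J)$, and let $i$ maximize $J_i$ outside $T$. The last scan rejected $i$. Hence $d_r(i,A)\le h_{r,k}$ for a set $A\subset T$ whose members all satisfy $L_p\ge L_i$.

Since $J_i-R$ is the $r$-th largest value in $T$, the set $F=\{p\in A:J_p>J_i-R\}$ has at most $r-1$ elements. So there is a probability vector $\alpha$ on $A\setminus F$ with $|x_i-\sum_p\alpha_px_p|\le h_{r,k}$. For $w=e_i-\alpha$ we have $\langle w,J\rangle\ge R$ and $\langle w,L\rangle\le0$, which proves the claim.

For the observed top-$k$, repeat the argument with $A=T$. ∎

### 3.3. Least favourable performance vectors

The next lemma builds a single observation at which each of $k+1$ designs is dangerous to discard. The $k+1$ explanations of this observation are placed at widely different scales, so that they do not interfere with each other.

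**Lemma 3.2.** Let $(i_0,\dots,i_k)$ be $(r,h)$-separated, and let $0<\eta<h$. There are $L^*\in\mathbb R^N$, vectors $u_0,\dots,u_k$ and positive numbers $\varepsilon_0,\dots,\varepsilon_k$ with $|u_s|\le\varepsilon_s/\eta$, such that the vectors $J^s$ defined by
$$J^s_p=L^*_p+\langle u_s,x_p\rangle$$
satisfy
$$J^s_{i_s}-J^s_p\ge\varepsilon_s\qquad\text{for all }p\notin F_s\cup\{i_s\}. \tag{2}$$
In particular, $R_r(T,J^s)\ge\varepsilon_s$ whenever $i_s\notin T$.

*Proof.* Let $A_s=\{i_0,\dots,i_{s-1}\}\setminus F_s$. If $A_s$ is empty, put $v_s=0$. Otherwise let $v_s$ be the unit vector pointing to $x_{i_s}$ from the nearest point of $\operatorname{conv}\{x_p:p\in A_s\}$. Then $\langle v_s,x_{i_s}-x_p\rangle\ge h$ for all $p\in A_s$.

Put $\gamma=h-\eta$ and $M=1+(D+\eta)/\gamma$. Define
$$L^*_{i_s}=-\gamma M^s,\qquad u_s=M^sv_s,\qquad\varepsilon_s=\eta M^s,$$
and let $L^*_p=-\gamma M^{k+1}$ for designs outside the sequence.

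If $p\in A_s$, then $L^*_p\le0$, so
$$J^s_{i_s}-J^s_p\ge-\gamma M^s+hM^s=\varepsilon_s .$$
If $p$ comes later in the sequence, or lies outside it, then
$$J^s_{i_s}-J^s_p\ge\gamma(M^{s+1}-M^s)-DM^s=\varepsilon_s .$$
This proves (2). The last claim follows because $|F_s|\le r-1$. ∎

### 3.4. A sharp bound on the separation radius

The Cayley–Moser sequence is defined by
$$\mu_0=0,\qquad\mu_s=\tfrac12(1+\mu_{s-1}^2).$$
It increases to 1, and $\mu_1,\mu_2,\mu_3$ equal $\frac12,\frac58,\frac{89}{128}$.

**Lemma 3.3.** Let $y_0,\dots,y_q$ be vectors with $\operatorname{dist}(y_s,\operatorname{conv}\{y_0,\dots,y_{s-1}\})\ge h$ for $1\le s\le q$.

a) $\max_s|y_s|\ge\mu_qh$.

b) $\max_{s,p}|y_s-y_p|^2\ge2\mu_qh^2$.

c) In $\mathbb R^{q+1}$, some unit vectors satisfy the hypothesis with $h=1/\mu_q$. Some unit vectors with nonnegative inner products satisfy it with $h=1/\sqrt{\mu_q}$.

*Proof.* Define probability measures by $\nu_0=\delta_{y_0}$ and $\nu_s=\mu_s\nu_{s-1}+(1-\mu_s)\delta_{y_s}$. Let $\bar y_s$ be the mean of $\nu_s$, and let $V_s=\int|y-\bar y_s|^2\,d\nu_s$. By hypothesis, $|y_s-\bar y_{s-1}|\ge h$.

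We show by induction that $V_s\ge\mu_s^2h^2$. This is trivial for $s=0$, and
$$V_s=\mu_sV_{s-1}+\mu_s(1-\mu_s)|y_s-\bar y_{s-1}|^2\ge\mu_s(\mu_{s-1}^2+1-\mu_s)h^2=\mu_s^2h^2 .$$
Claim a) follows from $V_q\le\max_s|y_s|^2$. Claim b) follows from
$$\int|y_q-y|^2\,d\nu_{q-1}=|y_q-\bar y_{q-1}|^2+V_{q-1}\ge(1+\mu_{q-1}^2)h^2=2\mu_qh^2 .$$

For c), take $y_0=0$ and $y_s=\bar y_{s-1}+e_s$, so that $\bar y_s=\bar y_{s-1}+(1-\mu_s)e_s$. The earlier vectors are orthogonal to $e_s$, so the hypothesis holds with $h=1$. Since $\mu_{s-1}^2+(1-\mu_s)^2=\mu_s^2$, induction gives
$$|y_p-\bar y_s|=\mu_s\quad(p\le s),\qquad|y_s-y_p|^2=1+\mu_{s-1}^2=2\mu_s\quad(p<s).$$
The first family is $(y_s-\bar y_q)/\mu_q$. The second is
$$z_s=\Big(y_s-\bar y_q+\sqrt{\mu_q-\mu_q^2}\;e_{q+1}\Big)\Big/\sqrt{\mu_q}.$$
These are unit vectors, and $\langle z_p,z_s\rangle=1-\mu_s/\mu_q\ge0$ for $p<s$. ∎

## 4. Convergence rate of the Gaussian case

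In this section we make the following assumption.

**(A)** The estimates are $L_{t,i}=J_i+\langle x_i,B_t\rangle/t$, where $B$ is a standard Brownian motion in $\mathbb R^N$. The matrix $\Sigma$ is known and may be singular. Its diagonal entries are at most $\sigma^2$.

By Pitt's theorem [17], the coordinates of $L_t$ are associated if and only if all entries of $\Sigma$ are nonnegative.

### 4.1. A change of measure bound

The following is the standard argument behind Stein's lemma (see [8]).

**Lemma 4.1.** Let $P$ and $Q$ be equivalent on $\sigma$-fields $\mathcal F_t$, and let $\Lambda_t=\log(dQ/dP)|_{\mathcal F_t}$. Suppose that $\Lambda_t/t\to\psi$ in $Q$-probability. If $E_t\in\mathcal F_t$ and $\limsup_tQ[E_t]>0$, then $\operatorname{rate}_P[E_t]\le\psi$.

*Proof.* For $\beta>0$,
$$P[E_t]\ge e^{-t(\psi+\beta)}\,Q[E_t,\ \Lambda_t\le t(\psi+\beta)].$$
The last factor stays away from zero along an unbounded sequence of times. ∎

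Under (A), replacing a performance vector $L^*$ by $J_p=L^*_p+\langle u,x_p\rangle$ amounts to giving $B$ the drift $u$. Take $Q$ without drift and $P$ with drift. Then $\Lambda_t=-\langle u,B_t\rangle+t|u|^2/2$, and so
$$\limsup_tP_{L^*}[E_t]>0\quad\Longrightarrow\quad\operatorname{rate}_J[E_t]\le|u|^2/2. \tag{3}$$

### 4.2. Determination of the optimal rate

If $h_{r,k}=0$, Lemma 3.1 shows that under (A) the scanning rule never has a positive shortfall. The next theorem treats the remaining case.

**Theorem 4.1.** Assume (A) and $h_{r,k}>0$.

a) For all $J$, $\varepsilon>0$ and $t>0$, the scanning rule satisfies
$$P_J[R_r(T_t,J)\ge\varepsilon]\le\exp\left(-\frac{\big(\varepsilon\sqrt t-2\sigma\sqrt{2\log N}\big)_+^2}{2h_{r,k}^2}\right).$$

b) Every selection rule has $c(\mathbf T)\le1/h_{r,k}^2$. Hence
$$\max_{\mathbf T}c(\mathbf T)=1/h_{r,k}^2,$$
and the scanning rule attains the maximum.

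c) The observed top-$k$ rule has $c=1/g_{r,k}^2$.

*Proof.* a) Let $\mathcal W$ be the set of vectors $\sum_p\alpha_px_p-x_i$ of norm at most $h_{r,k}$, where $i$ is a design and $\alpha$ a probability vector. The function $f(z)=\max_{y\in\mathcal W}\langle y,z\rangle$ is $h_{r,k}$-Lipschitz.

The vector $G=B_t/\sqrt t$ is standard normal. By Lemma 3.1, $R_r\ge\varepsilon$ implies $f(G)\ge\varepsilon\sqrt t$. Moreover,
$$Ef(G)\le E\Big[\max_p\langle x_p,G\rangle-\min_i\langle x_i,G\rangle\Big]\le2\sigma\sqrt{2\log N}.$$
The Gaussian concentration inequality [3] states that $P[f(G)\ge Ef(G)+a]\le\exp(-a^2/2h^2)$ for every $h$-Lipschitz $f$ and $a\ge0$. This gives a).

b) Apply Lemma 3.2 with $h=h_{r,k}$ and any $\eta\in(0,h)$. The set $T_t$ always omits one of $i_0,\dots,i_k$. So for some $s$,
$$\limsup_tP_{L^*}[i_s\notin T_t]\ge\frac1{k+1}.$$
By Lemma 3.2 and (3),
$$\operatorname{rate}_{J^s}[R_r(T_t,J^s)\ge\varepsilon_s]\le\operatorname{rate}_{J^s}[i_s\notin T_t]\le\frac{\varepsilon_s^2}{2\eta^2}. \tag{4}$$
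Thus $c(\mathbf T)\le1/\eta^2$. Now let $\eta\uparrow h$.

c) The proof of a), with $g=g_{r,k}$, gives $c\ge1/g^2$. For the converse, let $i$, $A$ and $F$ attain $g$. Choose a unit vector $v$ with $\langle v,x_i-x_p\rangle\ge g$ for all $p\in A\setminus F$.

For $0<\gamma<g$, let $L^*$ equal $0$ on $A$ and $-\gamma$ elsewhere, and put $J_p=L^*_p+\langle v,x_p\rangle$. Then $P_{L^*}[T_t=A]\to1$ and $R_r(A,J)\ge g-\gamma$. By (3), $c\le1/(g-\gamma)^2$. Now let $\gamma\downarrow0$. ∎

**Corollary 4.1.** Under the same assumptions, the scanning rule satisfies
$$\operatorname{rate}_J[I_t(r,k,m)=0]\ge\frac{(J_{(r)}-J_{(m+1)})^2}{2h_{r,k}^2}$$
for all $m\ge r$ and all $J$ with $J_{(m)}>J_{(m+1)}$. For $r=m=1$, no rule has a larger constant $c_1$.

*Proof.* The bound follows from (1). For $r=1$, relation (2) shows that $i_s$ is the best design under $J^s$, with a gap of at least $\varepsilon_s$. So (4) gives $c_1(\mathbf T)\le1/\eta^2$. ∎

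**Remark 4.1.** If $\Sigma=\sigma^2I$, then $d_r(i,A)^2=\sigma^2\big(1+1/(|A|-r+1)\big)$ for $|A|\ge r$. In this case $h_{r,k}=g_{r,k}$, and the scanning rule returns the observed top-$k$.

**Remark 4.2.** Under parallel simulation the two rules can be far apart. Suppose that customers of $N$ classes arrive in independent unit Poisson streams shared by all designs. Design $i$ admits classes $1,\dots,i$, earns one unit per admitted customer, and pays a deterministic running cost. The covariance is $\Sigma_{ip}=\min(i,p)$, so we may take $x_i=e_1+\dots+e_i$. Let $N=nk+1$.

- Any $k+1$ designs include two whose indices differ by at most $n$. The sequence $1,n+1,\dots,N$ is $(1,\sqrt n)$-separated. Hence $h_{1,k}^2=n$.
- Any $k$ designs other than $i$ include one whose index is within $N-k$ of $i$. The choice $i=N$, $A=\{1,\dots,k\}$ then gives $g_{1,k}^2=N-k$.

The ratio of the two rate constants is $k(N-k)/(N-1)$, which tends to $k$ as $N\to\infty$.

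More generally, let the error vectors become dense in a compact set without isolated points. Then $g_{1,k}$ tends to the diameter of the set for every $k$. In contrast, $h_{1,k}\le2\rho$ as soon as $k$ balls of radius $\rho$ cover the set.

**Remark 4.3.** Our criterion is a worst case over $J$, and we do not claim that the scanning rule is faster at every $J$. Intermediate choices are available. Run with a parameter $s\in\{r,\dots,k\}$ in place of $r$, the rule always keeps the observed top-$s$. By Property 2.1, its rate for the goal $(r,k,m)$ is at least $(J_{(r)}-J_{(m+s-r+1)})^2/2h_{s,k}^2$ whenever that goal can fail. The case $s=k$ is the top-$k$ rule.

### 4.3. Effect of association on the optimal rate

**Theorem 4.2.** Assume (A), fix a goal $(r,k,m)$, and let $N\ge(q+1)m$. The minima of the rate constants over covariance matrices with diagonal entries at most $\sigma^2$ are as follows.

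| | associated errors | arbitrary errors |
|---|---|---|
| $\min_\Sigma\sup_{\mathbf T}c_m(\mathbf T)$ | $\mu_q/\sigma^2$ | $\mu_q^2/\sigma^2$ |
| $\min_\Sigma c_m(\text{top-}k)$ | $1/(2\sigma^2)$ | $1/(4\sigma^2)$ |

The scanning rule guarantees the values in the first row.

*Proof.* We always have $|x_i|\le\sigma$ and $D^2\le4\sigma^2$. For associated errors, $D^2\le2\sigma^2$. Property 3.1 b) and Lemma 3.3 then give $h_{r,k}^2\le\sigma^2/\mu_q^2$ in general, and $h_{r,k}^2\le\sigma^2/\mu_q$ under association. Also $g_{r,k}\le D$. By Theorem 4.1 and (1), the four entries are lower bounds. (If a radius is zero, the corresponding rule never fails, by Lemma 3.1.)

To show that the first row is attained, take the appropriate family from Lemma 3.3 c) and multiply it by $\sigma$. Its separation is $h=\sigma/\sqrt{\mu_q}$ or $h=\sigma/\mu_q$. Form disjoint groups $G_0,\dots,G_q$ of $m$ designs each, and give every member of $G_s$ the $s$-th vector. Give any remaining designs the vector of $G_0$.

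Treat each group as a single design, and apply Lemma 3.2 with $(1,q)$ in place of $(r,k)$ and with any $\eta\in(0,h)$. Under $J^s$ the good designs are exactly $G_s$, and
$$J^s_{(r)}-J^s_{(m+1)}=J^s_{(m)}-J^s_{(m+1)}\ge\varepsilon_s .$$
Since $k<r(q+1)$, the set $T_t$ always contains fewer than $r$ members of some group. By (3), for every rule there is an $s$ with
$$\operatorname{rate}_{J^s}[I_t(r,k,m)=0]\le\varepsilon_s^2/2\eta^2. \tag{5}$$
Hence $c_m(\mathbf T)\le1/\eta^2$, and we let $\eta\uparrow h$.

For the second row, give $m$ designs the value 1 and a common error vector $x$. Give all the others the value 0 and a common error vector $x'$. There are at least $qm\ge k-r+1$ bad designs, so the top-$k$ rule fails when their common estimate exceeds that of the good ones. This event has rate $1/(2|x-x'|^2)$. Take $x$ and $x'$ of norm $\sigma$, orthogonal in the first case and opposite in the second. ∎

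We now turn to the question of [20]. The independent version of a model has the same $J$ and the same variances, with zero covariances.

**Corollary 4.2.** Assume (A).

a) If $r=k=m$ and the errors are associated, the rate of the top-$k$ rule is at least its rate in the independent version, at every $J$ with $J_{(m)}>J_{(m+1)}$.

b) For every other goal and every $N\ge(q+1)m$, there is an associated $\Sigma$ with the following property. Each selection rule has, at some $J$, a rate strictly below that of the top-$k$ rule in the independent version.

*Proof.* a) Failure is the union of the inversions of a good design $i$ with a bad design $p$. Its rate is the minimum of $(J_i-J_p)^2/(2|x_i-x_p|^2)$ over these pairs. Association gives $|x_i-x_p|^2\le\Sigma_{ii}+\Sigma_{pp}$.

b) Take the associated matrix built for the first row of Theorem 4.2. Its independent version is $\sigma^2I$. Put $a=m-r+1$ and $b=k-r+1$.

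When the top-$k$ rule fails, it omits $a$ good designs and keeps $b$ bad ones. The average estimate of the latter is then at least that of the former. A union bound shows that, in the independent version, its rate at $J^s$ is at least
$$\frac{ab}{a+b}\cdot\frac{\varepsilon_s^2}{2\sigma^2}.$$
In view of (5), it suffices to prove that $\mu_q<ab/(a+b)$.

If $b=1$, then $q=1$ and $a\ge2$, so $ab/(a+b)\ge2/3>\mu_1$. If $b\ge2$, we use $q\le b$ and $ab/(a+b)\ge b/(b+1)$, and it remains to see that $\mu_b<b/(b+1)$. This follows by induction from $\mu_1=1/2$, because
$$\frac{n+1}{n+2}-\frac12\Big(1+\frac{n^2}{(n+1)^2}\Big)=\frac{n}{2(n+1)^2(n+2)}>0\qquad(n\ge1).\qquad∎$$

The performance values in b) can be made distinct, as assumed in [20], by adding the same small vector to $L^*$ and to every $J^s$. For the goal $(1,2,1)$, the example has three designs of equal variance. Two of them have correlation $1/5$, and the third is independent of both.

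**Remark 4.4.** The ranking suffices in Theorem 4.1 because one rule must serve every $\varepsilon$. If a single $\varepsilon$ is prescribed, the values of the estimates can help. Take $r=1$, $k\ge2$, $N=k+1$ and the error vectors $\sigma z_0,\dots,\sigma z_k$ of Lemma 3.3.

Consider first a rule that reads only the current ranking. The vector $L^*$ of Lemma 3.2 has distinct entries, and its ranking is unchanged by scaling. So the index $s$ in (4) can be chosen independently of the scale, and we may scale so that $\varepsilon_s=\varepsilon$. The worst rate of the rule at this $\varepsilon$ is therefore at most $\mu_k\varepsilon^2/2\sigma^2$.

Now let $w_i=e_i-k^{-1}\sum_{p\ne i}e_p$ and $a_i=(w_i^{\mathsf T}\Sigma w_i)^{1/2}>0$, and let $\bar a$ be the mean of the $a_i$. Discard a design $i$ with $\langle w_i,L_t\rangle\le\varepsilon(1-a_i/\bar a)$. One exists, because both sides sum to zero over $i$. A shortfall of at least $\varepsilon$ forces $\langle w_i,J-L_t\rangle\ge\varepsilon a_i/\bar a$, which has rate $\varepsilon^2/2\bar a^2$. Finally,
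$$\bar a^2\le\frac1{k+1}\sum_ia_i^2=\frac1{k^2}\sum_{i<p}|x_i-x_p|^2\le\frac{k+1}{k}\,\sigma^2 .$$
This rule thus replaces $\mu_k$ by the larger number $k/(k+1)$.

## 5. Empirical means and regenerative simulation

We now drop both normality and knowledge of $\Sigma$. The $N$ designs are simulated in parallel and regenerate together, with no initial delay. Cycle $n$ has length $Y_n>0$ and reward vector $X_n\in\mathbb R^N$, and the pairs $(X_n,Y_n)$ are i.i.d. Put
$$J=\frac{EX}{EY},\qquad Z=X-JY,\qquad\Sigma=\frac{E[ZZ^{\mathsf T}]}{EY}.$$
Let $S_n=Y_1+\dots+Y_n$ and $\tau=\min\{n:S_n>t\}$. At time $t$, a rule may use the first $\tau$ cycles. We take the estimator of Meketon and Heidelberger [4],
$$L_t=\frac1{S_\tau}\sum_{n\le\tau}X_n .$$
Empirical means of i.i.d. vectors are the case $Y\equiv1$. For a constant $K>1$, consider the following assumption.

**(B$_K$)** $E\exp\big((|X|+Y)/K\big)\le K$, $EY\ge1/K$, and all eigenvalues of $\Sigma$ are at least $1/K$.

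To estimate $\Sigma$, fix a level $\Gamma$ and retain the cycles $n\le\tau$ with $|X_n|+Y_n\le\Gamma$. Let $\hat\Sigma_t$ be given by the formulas for $J$, $Z$ and $\Sigma$, applied to the empirical law of these cycles. If there are none, put $\hat\Sigma_t=I$. Inequalities between matrices are in the positive semidefinite order.

**Lemma 5.1.** For $\beta\in(0,1)$, there are $C,\rho_0>0$, depending only on $\beta$, $K$ and $N$, such that under (B$_K$)
$$P\big[|\Sigma^{-1/2}(L_t-J)|\ge\rho\big]\le C\exp\big(-(1-\beta)^3t\rho^2/2\big)\qquad(t>0,\ 0<\rho\le\rho_0).$$

*Proof.* Choose a finite set $V$ of unit vectors with $\max_{v\in V}\langle v,z\rangle\ge(1-\beta)|z|$ for all $z$. Put $y=(1-\beta)\rho$ and, for $v\in V$, $U_n=\langle v,\Sigma^{-1/2}Z_n\rangle$. The event in the statement implies $\sum_{n\le\tau}U_n\ge yS_\tau$ for some $v\in V$.

We have $EU=0$ and $EU^2=EY$. Also $|U|\le C'(|X|+Y)$, where $C'$ depends only on $K$. Taylor expansion gives, uniformly under (B$_K$),
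$$E\exp\big(yU-(1+\beta)y^2Y/2\big)=1-\beta y^2EY/2+O(y^3).$$
This is at most 1 when $\rho_0$ is small. Optional stopping for nonnegative supermartingales then yields
$$E\exp\Big(y\sum_{n\le\tau}U_n-(1+\beta)y^2S_\tau/2\Big)\le1 .$$
When $\sum_{n\le\tau}U_n\ge yS_\tau$, the exponent is at least $(1-\beta)y^2t/2$, because $S_\tau>t$. Apply Markov's inequality and sum over $V$. ∎

**Lemma 5.2.** For $\beta\in(0,1)$, there is $\Gamma_0=\Gamma_0(\beta,K,N)$ with the following property. For each $\Gamma\ge\Gamma_0$ there are $C,\gamma>0$, depending only on $\beta$, $K$, $N$ and $\Gamma$, such that under (B$_K$)
$$P\big[(1-\beta)\Sigma\le\hat\Sigma_t\le(1+\beta)\Sigma\big]\ge1-Ce^{-\gamma t}.$$

*Proof.* The matrix $\Sigma$ is a function $\Phi$ of the vector of first and second moments of $(X,Y)$. This function is continuous where the mean of $Y$ is positive. Under (B$_K$), the moment vector lies in a fixed compact part of that region. So there is $\zeta>0$ such that a perturbation of size at most $\zeta$ changes $\Phi$ by at most $\beta/K$ in operator norm. Such a change respects the two matrix inequalities.

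Replace $(X_n,Y_n)$ by zero whenever $|X_n|+Y_n>\Gamma$. Then $\hat\Sigma_t$ is the value of $\Phi$ at the empirical moments of the first $\tau$ truncated pairs. For $\Gamma\ge\Gamma_0$, truncation moves the true moments by at most $\zeta/2$. By Hoeffding's inequality, the empirical moments of $n$ truncated pairs differ from their expectations by more than $\zeta/2$ with probability at most $C_1e^{-\gamma_1n}$.

For $n_0=\lfloor t/(2K\log K)\rfloor$, Markov's inequality gives
$$P[\tau\le n_0]=P[S_{n_0}>t]\le K^{n_0}e^{-t/K}\le e^{-t/(2K)}.$$
Adding the Hoeffding bounds for all $n>n_0$ completes the proof. ∎

**Theorem 5.1.** Let $\delta\in(0,1)$, and let $\Gamma$ be large enough in terms of $\delta$, $K$ and $N$. Apply the scanning rule to the ranking of $L_t$, with $\hat\Sigma_t$ in place of $\Sigma$. There are $C,\varepsilon_0>0$, the same for all laws satisfying (B$_K$), such that
$$P[R_r(T_t,J)\ge\varepsilon]\le C\exp\left(-(1-\delta)\frac{t\varepsilon^2}{2h_{r,k}(\Sigma)^2}\right)\qquad(t>0,\ 0<\varepsilon\le\varepsilon_0).$$
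If $J_{(m)}>J_{(m+1)}$, the same bound holds for $P[I_t(r,k,m)=0]$, with $\varepsilon=\min(\varepsilon_0,\ J_{(r)}-J_{(m+1)})$.

*Proof.* Write $h=h_{r,k}(\Sigma)$. The eigenvalue bound gives $h^2\ge1/K$. Choose $\beta$ with $(1-\beta)^4/(1+\beta)\ge1-\delta$.

Suppose that $R_r\ge\varepsilon$ and that the event of Lemma 5.2 occurs. Lemma 3.1, applied with $\hat\Sigma_t$, and Property 3.1 c) give a vector $w$ with
$$\varepsilon\le\langle w,J-L_t\rangle,\qquad(1-\beta)\,w^{\mathsf T}\Sigma w\le w^{\mathsf T}\hat\Sigma_tw\le(1+\beta)h^2 .$$
By the Cauchy–Schwarz inequality,
$$|\Sigma^{-1/2}(L_t-J)|\ge\sqrt{\frac{1-\beta}{1+\beta}}\ \frac\varepsilon h .$$
Take $\varepsilon_0$ with $\sqrt K\varepsilon_0\le\rho_0$ and $K\varepsilon_0^2/2\le\gamma$, and add the bounds of the two lemmas. The last claim follows from Property 2.1. ∎

For the converse, we start from a law $P_0$ under which all designs are tied, say $J=0$. Any law can be brought to this form without changing $\Sigma$, by subtracting running costs.

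**Theorem 5.2.** Let $P_0$ satisfy (B$_K$) with $J=0$. For every selection rule and all $\delta,\varepsilon_0>0$, there are $\varepsilon\in(0,\varepsilon_0]$ and an arbitrarily small exponential tilt $P$ of $P_0$, satisfying (B$_{2K}$), such that
$$\operatorname{rate}_P[R_r(T_t,J)\ge\varepsilon]\le(1+\delta)\frac{\varepsilon^2}{2h_{r,k}(\Sigma)^2}.$$
Here $J$ and $\Sigma$ are those of $P$. For the observed top-$k$ rule, $h_{r,k}$ may be replaced by $g_{r,k}$.

*Proof.* By the implicit function theorem, the equation
$$E_0\exp\big(\langle\lambda,X\rangle-\kappa(\lambda)Y\big)=1$$
defines a smooth function $\kappa$ near $\lambda=0$. Let $P_\lambda$ be the cycle law with this exponential as its density with respect to $P_0$. It satisfies (B$_{2K}$) for small $\lambda$.

Differentiating the equation twice shows that $P_\lambda$ has performance vector $\nabla\kappa(\lambda)$ and covariance $\Sigma_\lambda=\nabla^2\kappa(\lambda)$. Since $\Sigma_0$ is nonsingular, every small vector $z$ is the performance vector of some $P_{\lambda(z)}$, with $\lambda(z)=\Sigma_0^{-1}z+O(|z|^2)$.

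Apply Lemma 3.2 to $\Sigma_0$, with $0<\eta<h_{r,k}(\Sigma_0)$. For small $\zeta>0$, put $\lambda^*=\lambda(\zeta L^*)$ and $\lambda_s=\lambda(\zeta J^s)$. On the first $\tau$ cycles, the log-likelihood ratio of $P_{\lambda^*}$ to $P_{\lambda_s}$ is
$$\Lambda_t=S_\tau\big(\langle\lambda^*-\lambda_s,L_t\rangle-\kappa(\lambda^*)+\kappa(\lambda_s)\big).$$
Under $P_{\lambda^*}$, we have $S_\tau/t\to1$ and $L_t\to\nabla\kappa(\lambda^*)$ almost surely. Hence $\Lambda_t/t$ tends to
$$\psi_s=\kappa(\lambda_s)-\kappa(\lambda^*)-\langle\lambda_s-\lambda^*,\nabla\kappa(\lambda^*)\rangle=\tfrac12\zeta^2|u_s|^2+O(\zeta^3).$$
Here we used $|\Sigma_0^{-1/2}(J^s-L^*)|=|u_s|$.

For some $s$, $\limsup_tP_{\lambda^*}[i_s\notin T_t]>0$. Take $P=P_{\lambda_s}$ and $\varepsilon=\zeta\varepsilon_s$. Lemmas 3.2 and 4.1 bound the rate by $(1+O(\zeta))\,\varepsilon^2/2\eta^2$. By Property 3.1 c), $h_{r,k}(\Sigma_{\lambda_s})\to h_{r,k}(\Sigma_0)$ as $\zeta\to0$. It remains to choose $\eta$ close to $h_{r,k}(\Sigma_0)$, and then $\zeta$ small.

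For the top-$k$ rule, use the vectors $L^*$, $J$ and the event $T_t=A$ from the proof of Theorem 4.1 c). Property 3.1 c) holds for $g_{r,k}$ with the same proof. ∎

## 6. Conclusion

For Gaussian errors, the best uniform convergence rate that a list of $k$ designs can achieve is set by the convex separation of the errors. The observed ranking suffices to reach it, provided that the rule may skip designs whose errors are already represented in the list. The same constant is optimal for small $\varepsilon$ in light-tailed, jointly regenerative simulation. Under association, its exact Gaussian worst case is a Cayley–Moser number, and association is always beneficial only for the goals $r=k=m$.

Two questions remain open. We determined the best shortfall constant $c$ for every covariance, but for $m\ge2$ we determined the best $c_m$ only in the worst case over covariances. We also gave all designs the same simulation length, and it would be of interest to combine the scanning rule with dynamic budget allocation.

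## References

[1] S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann, On convexified packing and entropy duality, *Geom. Funct. Anal.* 14, 2004.

[2] M. Bădoiu and K. L. Clarkson, Smaller core-sets for balls, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Theorem 5.6.

[4] M. S. Meketon and P. Heidelberger, A renewal theoretic approach to bias reduction in regenerative simulations, *Management Sci.* 28, 1982.

[5] L. Dai, Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems, *J. Optim. Theory Appl.* 91, 1996.

[6] L. Dai and C.-H. Chen, Rates of convergence of ordinal comparison for dependent discrete event dynamic systems, *J. Optim. Theory Appl.* 94, 1997.

[7] M. Deng, Y.-C. Ho and J. Q. Hu, Effect of correlated estimation errors in ordinal optimization, *Proc. Winter Simulation Conference*, 1992.

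[8] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[9] M. L. Eaton, Some optimum properties of ranking procedures, *Ann. Math. Statist.* 38, 1967.

[10] P. Glasserman and P. Vakili, Comparing Markov chains simulated in parallel, *Probab. Engrg. Inform. Sci.* 8, 1994.

[11] P. Glynn and S. Juneja, A large deviations perspective on ordinal optimization, *Proc. Winter Simulation Conference*, 2004.

[12] Y.-C. Ho, R. S. Sreenivas and P. Vakili, Ordinal optimization of DEDS, *Discrete Event Dyn. Syst.* 2, 1992.

[13] Q.-S. Jia, Y.-C. Ho and Q.-C. Zhao, Comparison of selection rules for ordinal optimization, *Math. Comput. Modelling* 43, 2006.

[14] J. Komiyama, T. Tsuchiya and J. Honda, Minimax optimal algorithms for fixed-budget best arm identification, *NeurIPS*, 2022.

[15] T. W. E. Lau and Y.-C. Ho, Universal alignment probabilities and subset selection for ordinal optimization, *J. Optim. Theory Appl.* 93, 1997.

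[16] L. H. Lee, T. W. E. Lau and Y.-C. Ho, Explanation of goal softening in ordinal optimization, *IEEE Trans. Automat. Control* 44, 1999.

[17] L. D. Pitt, Positively correlated normal variables are associated, *Ann. Probab.* 10, 1982.

[18] L. Moser, On a problem of Cayley, *Scripta Math.* 22, 1956.

[19] E. M. Saad, G. Blanchard and N. Verzelen, Covariance adaptive best arm identification, arXiv:2306.02630.

[20] X. Xie, Dynamics and convergence rate of ordinal comparison of stochastic discrete-event systems, INRIA research report; also *IEEE Trans. Automat. Control* 42, 1997. Statement numbers refer to the report.

[21] G. Zhang, B. Chen, Q.-S. Jia and Y. Peng, Efficient sampling policy for selecting a good enough subset, arXiv:2111.14534.

[22] G. Zhang, Y. Peng, J. Zhang and E. Zhou, Asymptotically optimal sampling policy for selecting top-m alternatives, arXiv:2111.15172.

[23] Z. Zhang and Y. Peng, Sample-efficient "clustering and conquer" for parallel large-scale ranking and selection, arXiv:2402.02196.
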